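# Optimism Beyond Forecasting: Filtered Regret Bounds for Exponentiated Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

The path length of an expert is the energy of its losses after the filter $(1,-1)$. We ask what regret is achievable in terms of other filters. Fix any filter of length $L$ and unit Euclidean norm. For $n$ experts with losses in $[-1,1]$, we obtain regret $\sqrt{2E\log n}+O(L^2\log n)$ against every expert whose filtered energy is at most a given $E$. Existing optimistic bounds normalize the filter by its leading coefficient, which can be exponentially smaller than its norm. The constant $\sqrt2$ is optimal for every filter, as $E$ and then $n$ tend to infinity. The bound also holds for matrix losses, and it has a variant that does not need $E$.

For experts, we further obtain regret $O((B+1)\log n)$ when the comparator's running Fourier sum at one prescribed frequency stays below a known $B$. On such sequences, every bound based on forecast error can be of order $\sqrt T$. The frequency must be prescribed: serving two distinct frequencies can force regret $\Omega(\sqrt T)$ with $B$ constant.

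## 1. Introduction

Exponentiated gradient is a standard method for learning from $n\ge2$ experts. In round $t=1,\dots,T$, the learner picks a distribution $w_t$, observes $z_t\in[-1,1]^n$, and pays $w_t^\top z_t$. In the matrix setting, it picks a density matrix $W_t$ (that is, $W_t\succeq0$ and $\operatorname{tr}W_t=1$) and observes a symmetric $Z_t$ with operator norm $\|Z_t\|\le1$. Its regret against a density matrix $U$ is
$$\operatorname{Regret}(U)=\sum_{t=1}^T\operatorname{tr}((W_t-U)Z_t).$$
Experts are the diagonal case, where we write $i$ for the comparator $e_ie_i^\top$. Losses are zero for $t\le0$.

Regret can be bounded by the second moment of the losses (Cesa-Bianchi et al., 2007), their variance (Hazan & Kale, 2010), or their path length (Chiang et al., 2012). Rakhlin & Sridharan (2013) interpreted such quantities as the errors of a forecast, or *hint*, $M_t$. Steinhardt & Liang (2014) showed that only the comparator's losses need to be forecast well. For $\|M_t\|\le1$ and $\eta\le1/4$, their algorithm achieves
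$$\operatorname{Regret}(U)\le\frac{\log n}{\eta}+\eta\sum_{t=1}^T\operatorname{tr}(U(Z_t-M_t)^2).\tag{1}$$
For experts, Chen et al. (2021) removed the need to tune $\eta$, with $\log(nT)$ in place of $\log n$.

For a filter $h=(h_0,\dots,h_{L-1})\in\mathbb R^L$, define
$$(h*Z)_t=\sum_{k=0}^{L-1}h_kZ_{t-k},\qquad E_h(U)=\sum_{t=1}^T\operatorname{tr}\big(U(h*Z)_t^2\big).$$
The filter $(1)$ gives the second moment, and $(1,-1)$ gives the path length. *How small can the regret be in terms of $E_h(U)$ for a general filter?*

If $h_0\ne0$, then $(h*Z)_t/h_0$ is the error of a hint. So (1) gives a leading term of order $\sqrt{E_h(U)\log n}/|h_0|$. We show that the correct denominator is $\|h\|_2$. In particular, the comparator's losses need not be predictable. It is enough that they carry little energy in one frequency band chosen in advance.

Our contributions are:

- A horizon-free bound against experts whose modulated loss sums stay bounded (Section 2).
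- The bound $\sqrt{2E\log n}+500L^2\log n$ for vectors and matrices, when $\|h\|_2=1$ and a bound $E\ge E_h(U)$ is given (Section 3). Appendix C treats unknown $E$.
- Lower bounds showing that the leading constant is asymptotically optimal, and that the guarantees for two frequencies cannot be combined (Section 4).

**Earlier work.** Our main algorithm is the update of Steinhardt & Liang (2014) with a different hint and correction. Negative terms in optimistic analyses have been used before, notably in games (Syrgkanis et al., 2015). Zhang (2026) perturbs exponential weights by terms in the previous loss to control a different quantity, alternating regret.

Potentials that are concave along sign-modulated directions are due to Burkholder (1984). Foster et al. (2017) used them to bound regret by the norm of a randomly signed sum of entire loss vectors. Section 2 uses this idea, with a potential that keeps the learner on the simplex and restricts only the comparator.

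We also use a third-derivative condition of the kind introduced by Bach (2010), which Li & Cevher (2019) considered for matrix exponentiated gradient. Our step size adaptation uses the multi-scale entropy of Bubeck et al. (2017) and Chen et al. (2021).

## 2. Small Regret Against an Unpredictable Expert

Let $\xi_1,\xi_2,\dots$ be independent uniform signs, with $\xi_t=0$ for $t\le0$. Suppose that one unknown expert $i$ has losses
$$z_{t,i}=\tfrac12(\xi_t+\xi_{t-1}).\tag{2}$$
Every hint chosen before $\xi_t$ is drawn has expected squared error at least $1/4$ for this expert. Hence (1) cannot give better than order $\sqrt T$.

On the other hand, the alternating sums $\sum_{s\le t}(-1)^sz_{s,i}$ never exceed $1/2$ in absolute value. By the next result, regret at most $17\log n+2$ against expert $i$ is achievable, whatever the other experts do.

**Proposition 2.1.** *Let $B\ge0$ and complex numbers $\sigma_t$ of modulus one be given, and put $S_{t,i}=\sum_{s\le t}\sigma_sz_{s,i}$. There is an algorithm, using $O(n)$ operations per round, such that every expert with $\max_{t\le T}|S_{t,i}|\le B$ satisfies*
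$$\operatorname{Regret}(i)\le11(B+1)\log n+4B.$$

*Proof.* Set $\eta=1/(11(B+1))$. Discard an expert as soon as $|S_{t,i}|>B$. We may assume that some expert is never discarded. All vectors below are indexed by the remaining experts.

Before round $t$, let $\beta=-\eta\sum_{s<t}z_s$ and $y=\eta S_{t-1}$. Write $K(\beta)=\log\sum_ie^{\beta_i}$. With $\zeta$ ranging over the fourth roots of unity, define
$$\Phi=5K(\beta)-\sum_\zeta K(\beta+\operatorname{Re}(\zeta y)),\qquad p=\nabla K(\beta),\qquad p^\zeta=\nabla K(\beta+\operatorname{Re}(\zeta y)).$$
Since $e^{2/11}<6/5$, whenever $\|y\|_\infty\le\eta(B+1)$ we have, coordinatewise,
$$\tfrac56p\le p^\zeta\le\tfrac65p.\tag{3}$$
Put $\lambda_\zeta=1-\operatorname{Re}(\zeta\sigma_t)\ge0$, so that $\sum_\zeta\lambda_\zeta=4$ and $\sum_\zeta\lambda_\zeta^2=6$. The learner plays
$$w_t=5p-\sum_\zeta\lambda_\zeta p^\zeta,$$
which is a distribution by (3).

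Round $t$ moves the state along $(\beta-s\eta z_t,\ y+s\eta\sigma_tz_t)$ for $s\in[0,1]$, and (3) holds throughout. The derivative of $\Phi$ at $s=0$ is $-\eta w_t^\top z_t$. Its second derivative is
$$\eta^2\Big(5\operatorname{Var}_p(z_t)-\sum_\zeta\lambda_\zeta^2\operatorname{Var}_{p^\zeta}(z_t)\Big).$$
This is nonpositive, because (3) gives $\operatorname{Var}_{p^\zeta}\ge\frac56\operatorname{Var}_p$. So the change in $\Phi$ is at most $-\eta w_t^\top z_t$.

Discarding expert $j$ amounts to sending $\beta_j\to-\infty$. This cannot increase $\Phi$, since $\partial\Phi/\partial\beta_j=5p_j-\sum_\zeta p_j^\zeta\ge0$.

Initially $\Phi=\log n$. At the end, any remaining expert $i$ satisfies
$$-\eta\sum_tz_{t,i}-4\eta B\le K(\beta)-4\eta B\le\Phi\le\log n-\eta\sum_tw_t^\top z_t.$$
Dividing by $\eta$ gives the bound. $\square$

For real signs this rate cannot be improved, as we prove in Appendix B.

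**Proposition 2.2.** *Fix signs $\sigma_t\in\{\pm1\}$, an integer $B\ge1$, and $T\ge(B^2+B)\log_2n$. For every algorithm there are a loss sequence and an expert $i$ with $\max_t|S_{t,i}|\le B$ and $\operatorname{Regret}(i)\ge B\lfloor\log_2n\rfloor/5$.*

## 3. Filtered Exponentiated Gradient

We now treat general filters, working directly with matrices. Normalize $\|h\|_2=1$, and let $\rho_k=\sum_jh_jh_{j+k}$ be the autocorrelation of $h$.

---

**Algorithm 1** Filtered Exponentiated Gradient

Given: filter $h$ of length $L$, step size $\eta$. Set $\epsilon=160\eta L^2$ and $\Theta_1=0$.

For $t=1,\dots,T$:

1. Form the hint $M_t=-(1+\epsilon)\sum_{k=1}^{L-1}\rho_kZ_{t-k}$.
2. Play the density matrix $W_t\propto\exp(\eta(\Theta_t-M_t))$ and observe $Z_t$.
3. Update $\Theta_{t+1}=\Theta_t-Z_t-(\frac12+\epsilon)\,\eta\,(h*Z)_t^2$.

---

For experts, a round takes $O(nL)$ operations.

**Theorem 3.1.** *Let $\|h\|_2=1$, $\|Z_t\|\le1$, and $0<\eta\le1/(160L^2)$. For every density matrix $U$, Algorithm 1 satisfies*
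$$\operatorname{Regret}(U)\le\frac{\log n}{\eta}+\Big(\frac12+160\eta L^2\Big)\eta E_h(U)+1.$$

**Corollary 3.2.** *Given $E>0$, take $\eta=\min\{\sqrt{2\log(n)/E},\,1/(160L^2)\}$. Then every $U$ with $E_h(U)\le E$ satisfies*
$$\operatorname{Regret}(U)\le\sqrt{2E\log n}+500L^2\log n.$$

*Proof.* We have $\log(n)/\eta\le\sqrt{E\log(n)/2}+160L^2\log n$. Also $\eta E/2\le\sqrt{E\log(n)/2}$ and $\eta^2E\le2\log n$. Substitute these into Theorem 3.1. $\square$

Theorem 3.1 is proved in Appendix B. The next two paragraphs give the intuition.

**Choice of hint.** Let $Q$ be the Hessian of the potential $\eta^{-1}\log\operatorname{tr}\exp(\eta\Theta)$. To second order, round $t$ costs $\frac12Q(Z_t,Z_t)-Q(M_t,Z_t)$. The usual analysis completes the square within each round, which produces the forecast error.

We complete the square across rounds instead. Suppose that $Q$ were constant and $\epsilon=0$. With our hint, the total cost would be $\frac12\sum_tQ((h*Z)_t,(h*Z)_t)$, up to boundary terms. The only requirement is that $Q(Z_t,Z_t)$ have the same coefficient in both expressions, and this says that $\|h\|_2=1$. The correction then charges the cost to the comparator. Taking $\epsilon>0$ leaves a surplus that pays for the changes in $Q$.

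**The matrix case.** For vectors, a small step changes $Q$ by a factor close to one. For matrices this fails, since a small rotation can greatly increase the curvature in a direction of very low weight. We only need to control $Q$ on the directions in which the algorithm has recently moved. Stahl's theorem, formerly the Bessis–Moussa–Villani conjecture, gives this control.

We record three consequences.

**Path length and higher differences.** Suppose that the comparator's path length is at most a known $D$. Taking $h=(1,-1)/\sqrt2$ gives regret $\sqrt{D\log n}+O(\log n)$, whereas (1) has leading term $2\sqrt{D\log n}$. For large $D$, the hint is about *half* of the previous loss.

More generally, suppose that the comparator's $k$-th differences have energy at most a known $D_k$. Then
$$\operatorname{Regret}(U)\le\sqrt{2D_k\log(n)\Big/\tbinom{2k}{k}}+O(k^2\log n).$$
The leading term improves on (1) by a factor exponential in $k$.

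**Spectral densities.** Suppose that an expert's losses are stationary with mean zero and continuous spectral density $f$. Normalize $f$ so that its average is the variance. By the Kolmogorov–Szegő formula, the least mean squared error of a linear forecast is the geometric mean of $f$.

For the unit filter $h_k\propto\cos(\omega k)$, the expected filtered energy per round tends to $f(\omega)$ as $T$ and then $L$ tend to infinity. Thus the geometric mean can be replaced by the value of $f$ at any prescribed frequency. If a minimizer of $f$ is known, it can be replaced by $\min f$.

**A separation for matrices.** Suppose that $Z_tu=\frac12(\xi_t+\xi_{t-1})u$ for an unknown unit vector $u$. As with (2), no hint makes (1) better than order $\sqrt T$. The filter $h_k=(-1)^k/\sqrt L$ has $E_h(uu^\top)\le T/L$. Taking $L=\lceil T^{1/5}\rceil$ gives $\operatorname{Regret}(uu^\top)=O(T^{2/5}\log n)$.

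## 4. Lower Bounds

The results of this section are stated for experts, so they also apply to matrices. Both are proved in Appendix B.

Let $\mathcal R_n(h,E)$ be the infimum of those $R$ such that, for each horizon, some algorithm guarantees $\operatorname{Regret}(i)\le R$ whenever $E_h(i)\le E$. Let $\gamma_n$ be the expected maximum of $n$ independent standard Gaussians. Recall that $\gamma_n/\sqrt{2\log n}\to1$.

**Proposition 4.1.** *For every $n\ge2$ and every finite filter with $\|h\|_2=1$,*
$$\gamma_n\le\liminf_{E\to\infty}\frac{\mathcal R_n(h,E)}{\sqrt E}\le\limsup_{E\to\infty}\frac{\mathcal R_n(h,E)}{\sqrt E}\le\sqrt{2\log n}.$$

In particular, the constants above for path length and higher differences are asymptotically optimal.

Guarantees of the form (1) can be combined by making one copy of each expert for each hint sequence. The same is not true of our guarantees.

**Proposition 4.2.** *For any distinct $\omega_1,\omega_2\in[0,\pi]$, there are constants $B,c>0$ and a random loss sequence for two experts with the following properties.*

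1. *Surely, $\big|\sum_{s\le t}e^{\mathrm i\omega_js}z_{s,j}\big|\le B$ for all $t$ and $j=1,2$.*
2. *Every algorithm has $\mathbb E\max_j\operatorname{Regret}(j)\ge c\sqrt T$.*

*For $(\omega_1,\omega_2)=(0,\pi)$, one can take $B=1/2$ and $c=1/4$. In that case, for every $L$, the length-$L$ filters $h_k^\pm=(\pm1)^k/\sqrt L$ also satisfy $E_{h^+}(1)\le T/L$ and $E_{h^-}(2)\le T/L$.*

With $E=T/L$ large, either filter alone allows regret $O(\sqrt E)$. Serving both forces regret $\sqrt{LE}/4$. This is the order that (1) already gives, since $|h_0^\pm|=1/\sqrt L$. For this pair, asking for both guarantees therefore loses the whole improvement, up to a constant.

## 5. Discussion

Forecast error is not the only statistic of the best expert that controls regret. Any fixed finite filter can be used, and to leading order only its Euclidean norm matters. The price is that the learner must commit to the filter. Our bound improves the leading term of (1) for hints that are fixed linear combinations of recent losses. It does not subsume (1) for arbitrary hints.

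Two questions remain open. We do not know the best dependence on $L$ in the additive term. We also do not know whether the horizon-free bound of Proposition 2.1 extends to matrices.

## Appendix

Appendix A introduces a potential with several step sizes and bounds its derivatives. Appendix B uses it to prove a generalization of Theorem 3.1, and then proves the lower bounds. Appendix C chooses the step sizes so that no energy bound has to be supplied.

## A. Properties of the Potential

### A.1. General Properties

**Definition.** Fix finitely many step sizes $0<\eta_r\le\bar\eta$ and weights $\pi_r>0$ summing to one. We work with block-diagonal symmetric matrices $X=(X_r)_r$ having $n\times n$ blocks. We use the trace inner product and the operator norm. Define
$$F(\Theta)=\sum_r\frac{\pi_r}{n\eta_r}\operatorname{tr}\exp(\eta_r\Theta_r),\qquad\Psi(\Theta)=\min_{\lambda\in\mathbb R}\{\lambda+F(\Theta-\lambda I)\}.$$

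**Gradient.** The minimizing $\lambda$ is the unique value for which the blocks
$$P_r=\frac{\pi_r}{n}\exp(\eta_r(\Theta_r-\lambda I))$$
have total trace one. It depends smoothly on $\Theta$ by the implicit function theorem, and $\nabla\Psi(\Theta)=(P_r)_r$.

**Values.** For every block $r$ and every density matrix $U$,
$$\Psi(0)=\sum_s\frac{\pi_s}{\eta_s},\qquad\Psi(\Theta)\ge\operatorname{tr}(U\Theta_r)-\frac{\log(n/\pi_r)-1}{\eta_r}.\tag{4}$$
The equality holds because $\lambda=0$ at $\Theta=0$. For the inequality, keep only block $r$, use $\operatorname{tr}e^H\ge e^{\operatorname{tr}(UH)}$, and minimize over $\lambda$.

### A.2. Curvature

Write $Q_\Theta(X,X')=\nabla^2\Psi(\Theta)[X,X']$ and $Q_\Theta(X)=Q_\Theta(X,X)$. We use two published facts about symmetric matrices $H$ and $X$.

- **Golden–Thompson inequality.** $\operatorname{tr}e^{H+X}\le\operatorname{tr}(e^He^X)$.
- **Stahl's theorem** (Stahl, 2013; see also Eremenko, 2015). There is a nonnegative measure $\mu$ on $[\lambda_{\min}(X),\lambda_{\max}(X)]$ such that $\operatorname{tr}e^{H+sX}=\int e^{sx}\,d\mu(x)$ for all real $s$.

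The latter is usually stated for $X\preceq0$. Adding a multiple of $I$ gives the form above.

**Lemma A.1.** *For every $\Theta$ and $X$:*

*(a) $0\le Q_\Theta(X)\le\langle\nabla\Psi(\Theta),(\eta_rX_r^2)_r\rangle\le\bar\eta\|X\|^2$.*

*(b) $|\nabla^3\Psi(\Theta)[X,X,X]|\le2\bar\eta\|X\|\,Q_\Theta(X)$.*

*(c) If $X,X',X''$ have norm at most $2$, then*
$$|\nabla^3\Psi(\Theta)[X,X',X'']|\le2\bar\eta\big(Q_\Theta(X)+Q_\Theta(X')+Q_\Theta(X'')\big).$$

*Proof.* Derivatives of $F$ are evaluated at $\Theta-\lambda I$. The two sides of $\operatorname{tr}e^{H+sX}\le\operatorname{tr}(e^He^{sX})$ agree to first order at $s=0$. Comparing second derivatives in each block gives
$$F''[X,X]\le\sum_r\eta_r\operatorname{tr}(P_rX_r^2).\tag{5}$$
Stahl's theorem, applied to each block in the direction $\eta_rX_r$, gives
$$F''[X,X]\ge0,\qquad|F'''[X,X,X]|\le\bar\eta\|X\|\,F''[X,X].\tag{6}$$

Let $\phi(s)=\Psi(\Theta+sX)$, let $\lambda(s)$ be the corresponding minimizer, and put $\widetilde X=X-\lambda'I$. Differentiating the constraint $F'[I]=1$ gives $F''[I,\widetilde X]=0$. Hence
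$$\lambda'=\frac{\sum_r\eta_r\operatorname{tr}(P_rX_r)}{\sum_r\eta_r\operatorname{tr}P_r},\qquad\text{so that}\qquad\|\widetilde X\|\le2\|X\|.$$
Starting from $\phi'=F'[X]$ and using $F''[I,\widetilde X]=0$, we obtain
$$\phi''=F''[\widetilde X,\widetilde X]=F''[X,X]-(\lambda')^2F''[I,I],\qquad\phi'''=F'''[\widetilde X,\widetilde X,\widetilde X].$$
Parts (a) and (b) now follow from (5) and (6).

For (c), let $C(X)=\nabla^3\Psi(\Theta)[X,X,X]$. Polarization gives
$$24\,\nabla^3\Psi(\Theta)[X,X',X'']=\sum_{a,b=\pm1}ab\,C(X+aX'+bX'').$$
Each of the four arguments has norm at most $6$. Their values under $Q_\Theta$ sum to $4(Q_\Theta(X)+Q_\Theta(X')+Q_\Theta(X''))$. Applying (b) finishes the proof. $\square$

## B. Deferred Proofs

We identify an $n\times n$ matrix with the block matrix that repeats it in every block. Let $\|h\|_2=1$, $\bar\eta\le1/(160L^2)$, and $\epsilon=160\bar\eta L^2$. Define $M_t$ as in Algorithm 1, and put
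$$Y_t=(h*Z)_t,\qquad A_t=(\eta_rY_t^2)_r,\qquad V_t=-Z_t-(\tfrac12+\epsilon)A_t.$$
With $\Theta_t=0$ for $t\le1$, consider the updates
$$W_t=\sum_r\big(\nabla\Psi(\Theta_t-M_t)\big)_r,\qquad\Theta_{t+1}=\Theta_t+V_t.\tag{7}$$

**Theorem B.1.** *For every density matrix $U$ and every $r$, the updates (7) satisfy*
$$\operatorname{Regret}(U)\le\frac{\log(n/\pi_r)-1}{\eta_r}+\sum_s\frac{\pi_s}{\eta_s}+\Big(\frac12+\epsilon\Big)\eta_rE_h(U)+1.$$

With a single block and $\eta_r=\bar\eta=\eta$, the updates (7) are Algorithm 1 and this statement is Theorem 3.1.

*Proof.* Put $\delta=\bar\eta L^2=\epsilon/160\le1/160$, and write $Q_t=Q_{\Theta_t}$. Define the nonnegative quantities
$$q_t=Q_t(Z_t),\qquad\alpha_t=\langle\nabla\Psi(\Theta_t),A_t\rangle,\qquad g_t=q_t+\alpha_t,\qquad G=\sum_{t=1}^Tg_t.$$
We will bound the accumulated errors by a multiple of $\delta G$.

Since $\|h\|_1^2\le L$, we have $0\preceq A_t\preceq\bar\eta LI$ and $\|V_t\|\le2$. Lemma A.1(a) gives
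$$Q_t(Y_t)\le\alpha_t,\qquad Q_t(A_t)\le\bar\eta^2L\alpha_t\le\delta^2\alpha_t.\tag{8}$$
Consequently,
$$Q_t(V_t)\le\big(\sqrt{q_t}+\tfrac32\delta\sqrt{\alpha_t}\big)^2\le q_t+2\delta g_t\le2g_t.\tag{9}$$

**Change in the potential.** By Lemma A.1(b), $Q_\Theta(V_t)$ grows by a factor of at most $e^{4\bar\eta}\le1+5\delta$ along the segment from $\Theta_t$ to $\Theta_{t+1}$. Taylor's theorem and (9) give
$$\Psi(\Theta_{t+1})-\Psi(\Theta_t)\le-\langle\nabla\Psi(\Theta_t),Z_t\rangle-(\tfrac12+\epsilon)\alpha_t+\tfrac12q_t+4\delta g_t.\tag{10}$$

**Curvature over a window.** Let $\Gamma_t$ be the polygonal path
$$\Theta_{t-L+1}\to\cdots\to\Theta_t\to\Theta_t-M_t.$$
Traverse each of the first $L-1$ segments in unit time, and the last in time $L$. The total time is at most $2L$. For $0\le j<L$, set
$$f_{t,j}=\max_{\Theta\in\Gamma_t}\big[Q_\Theta(Z_{t-j})+Q_\Theta(V_{t-j})\big],\qquad\bar f_t=\frac1L\sum_{j=0}^{L-1}f_{t,j}.$$
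Because $(1+\epsilon)|\rho_k|\le2$, the triangle and Cauchy–Schwarz inequalities give
$$\|M_t/L\|\le2,\qquad Q_\Theta(M_t/L)\le4\bar f_t\quad\text{for }\Theta\in\Gamma_t.\tag{11}$$
Every other velocity of the path is some $V_{t-j}$, for which $Q_\Theta(V_{t-j})\le f_{t,j}\le L\bar f_t$. So each velocity $X$ satisfies $\|X\|\le2$ and $Q_\Theta(X)\le4L\bar f_t$ on $\Gamma_t$.

By Lemma A.1(c), the expression maximized in $f_{t,j}$ changes along the path at rate at most $4\bar\eta(f_{t,j}+4L\bar f_t)$. At the point $\Theta_{t-j}$ it is at most $3g_{t-j}$, by (9). Therefore
$$f_{t,j}\le3g_{t-j}+8\delta f_{t,j}+32\delta\bar f_t.$$
Let $N=\max_j\sum_{t=1}^Tf_{t,j}$. Summing over $t$ gives $N\le3G+40\delta N$, and hence $N\le4G$. Thus
$$\sum_{t=1}^Tf_{t,j}\le4G\quad\text{for every }j,\qquad\sum_{t=1}^T\bar f_t\le4G.\tag{12}$$

**Effect of the hint.** By Taylor's theorem, there is a point $\Theta'$ on the last segment of $\Gamma_t$ with
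$$\operatorname{tr}(W_tZ_t)=\langle\nabla\Psi(\Theta_t),Z_t\rangle-Q_t(M_t,Z_t)+\frac{L^2}{2}\nabla^3\Psi(\Theta')\Big[\frac{M_t}L,\frac{M_t}L,Z_t\Big].$$
By Lemma A.1(c) and (11), the last term is at most $\delta(8\bar f_t+f_{t,0})$. By (12), these terms sum to at most $36\delta G$. Adding (10) and summing over $t$, we get
$$\sum_t\operatorname{tr}(W_tZ_t)+\Psi(\Theta_{T+1})-\Psi(0)\le\sum_t\Big[\tfrac12q_t-Q_t(M_t,Z_t)-(\tfrac12+\epsilon)\alpha_t\Big]+40\delta G.\tag{13}$$

**Completing the square across rounds.** Fix $0\le j,k<L$ and let $\ell=\min(j,k)$. Integrating Lemma A.1(c) along $\Gamma_t$ from $\Theta_{t-\ell}$ to $\Theta_t$ gives
$$\big|Q_t(Z_{t-j},Z_{t-k})-Q_{t-\ell}(Z_{t-j},Z_{t-k})\big|\le2\bar\eta\sum_{a=1}^{\ell}(f_{t,j}+f_{t,k}+f_{t,a}).$$
By (12), the right side sums over $t$ to at most $24\bar\eta LG$. Shifting the index gives
$$\sum_{t=1}^TQ_{t-\ell}(Z_{t-j},Z_{t-k})=\sum_{t=1}^{T-\ell}Q_t(Z_t,Z_{t-|j-k|}).$$
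Extending the last sum to $T$ adds fewer than $L$ terms. Each has absolute value at most $\bar\eta$, by Lemma A.1(a) and Cauchy–Schwarz.

Now multiply by $h_jh_k$ and sum over $j$ and $k$. Using $\sum_jh_j^2=1$, $\sum_{j,k}|h_jh_k|\le L$, and (8), we obtain
$$\sum_t\Big[q_t+2\sum_{k=1}^{L-1}\rho_kQ_t(Z_t,Z_{t-k})\Big]\le\sum_tQ_t(Y_t)+24\delta G+\delta\le\sum_t\alpha_t+24\delta G+\delta.\tag{14}$$

**Conclusion.** By the definition of $M_t$,
$$\tfrac12q_t-Q_t(M_t,Z_t)=\frac{1+\epsilon}{2}\Big[q_t+2\sum_{k=1}^{L-1}\rho_kQ_t(Z_t,Z_{t-k})\Big]-\frac\epsilon2q_t.$$
Substituting this and (14) shows that the right side of (13) is at most
$$-\frac\epsilon2G+64\delta G+\delta=-16\delta G+\delta\le1.$$
Finally, block $r$ of $\Theta_{T+1}$ equals $-\sum_tZ_t-(\frac12+\epsilon)\eta_r\sum_tY_t^2$. Applying (4) gives the theorem. $\square$

The lower bounds use the following consequence of Hölder's inequality:
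$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}.\tag{15}$$

*Proof of Proposition 2.2.* Begin with $2^m$ surviving experts, where $m=\lfloor\log_2n\rfloor$. Every other expert receives loss $1$. There are $m$ phases. At the start of each phase, the survivors have identical histories and modulated sum zero.

Split the survivors into two halves, with losses $\xi_t$ and $-\xi_t$. Let $D$ and $S$ be the sums of $\xi_t$ and $\sigma_t\xi_t$ within the phase. Stop when $|S|=B$ or when $B^2$ rounds have passed, and let $\tau$ be the number of rounds used. Keep the half with the smaller loss. Then use at most $B$ rounds of common losses $\pm1$ to return its modulated sum to zero. The learner gains nothing on the survivors during these extra rounds.

During the first $\tau$ rounds, the learner's expected loss is nonnegative, while the retained half has loss $-|D_\tau|$. Optional stopping gives $\mathbb ED_\tau^2=\mathbb E\tau=\mathbb ES_\tau^2$. This common value is at least $B^2/2$, because $\tau+S_\tau^2\ge B^2$. Since $D^4$ is a submartingale, $\mathbb ED_\tau^4\le3B^4$. By (15), $\mathbb E|D_\tau|\ge B/\sqrt{24}\ge B/5$.

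After the last phase, set all losses to zero. The final survivor has $\max_t|S_{t,i}|\le B$, and the expected regret against it is at least $mB/5$. $\square$

*Proof of Proposition 4.1.* The upper bound is Corollary 3.2. For the lower bound, fix $\kappa>0$, put $T=\lfloor E/(1+\kappa)\rfloor$, and let all losses be independent uniform signs. The learner's expected loss is zero. By the central limit theorem and uniform integrability,
$$\mathbb E\max_i\operatorname{Regret}(i)=(\gamma_n+o(1))\sqrt T.$$
We have $\mathbb E\,E_h(i)\le T$, and changing one sign changes $E_h(i)$ by at most $L^2$. By the bounded differences inequality, all experts satisfy $E_h(i)\le E$ except with probability at most $n\exp(-2\kappa^2T/L^4)$.

Regret never exceeds $2T$, so the exceptional event contributes $o(1)$ to the expectation. Hence $\mathcal R_n(h,E)\ge(\gamma_n-o(1))\sqrt T$. Let $E\to\infty$ and then $\kappa\to0$. $\square$

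*Proof of Proposition 4.2.* The polynomials $1-2\cos(\omega_j)x+x^2$, for $j=1,2$, are coprime. So there are real polynomials $u_j(x)=\sum_ku_{j,k}x^k$ with $u_j(e^{\mathrm i\omega_j})=0$ and $u_1-u_2=1$. Set
$$z_{t,j}=\kappa\sum_ku_{j,k}\xi_{t-k},$$
where $\kappa>0$ is small enough that all losses lie in $[-1,1]$. Then
$$\sum_{s\le t}e^{\mathrm i\omega_js}z_{s,j}=\kappa\sum_{a\le t}\xi_ae^{\mathrm i\omega_ja}\sum_{k\le t-a}u_{j,k}e^{\mathrm i\omega_jk}.$$
The inner sum vanishes when $t-a\ge\deg u_j$, which proves the first property.

Since $z_{t,1}-z_{t,2}=\kappa\xi_t$, both regrets have mean zero, and they differ by $\kappa\sum_t\xi_t$. By (15),
$$\mathbb E\max_j\operatorname{Regret}(j)=\frac\kappa2\,\mathbb E\Big|\sum_{t=1}^T\xi_t\Big|\ge\frac\kappa2\sqrt{T/3}\ge\frac\kappa4\sqrt T.$$

For the frequencies $0$ and $\pi$, take $u_1=(1-x)/2$, $u_2=-(1+x)/2$, and $\kappa=1$. The modulated sums telescope to $\pm\xi_t/2$. The filtered losses telescope to expressions of the form $(\pm\xi_t\pm\xi_{t-L})/(2\sqrt L)$, whose squares are at most $1/L$. $\square$

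## C. Adaptive Step Size

Corollary 3.2 needs a bound on the comparator's energy. A geometric grid of step sizes removes this requirement, at the cost of a larger constant and a larger logarithm.

**Theorem C.1.** *Let $\|h\|_2=1$ and $\bar\eta=1/(160L^2)$. Run (7) with $\eta_r=2^{-r}\bar\eta$ and $\pi_r\propto4^{-r}$ for $r=0,\dots,\lceil\log_2T\rceil$. Then, simultaneously for all density matrices $U$,*
$$\operatorname{Regret}(U)\le6\sqrt{E_h(U)\log(n+E_h(U))}+700L^2\log n.$$

*Proof.* Write $E=E_h(U)\le LT$ and $\Lambda=\log(n+E)$. Here $\epsilon=1$, $\pi_r\ge\frac34\cdot4^{-r}$, and $\sum_s\pi_s/\eta_s\le2/\bar\eta$. Theorem B.1 therefore gives, for every $r$,
$$\operatorname{Regret}(U)\le\frac{\log(n4^r)}{\eta_r}+\frac32\eta_rE+321L^2.$$

If $\bar\eta^2E\le\Lambda$, take $r=0$. The first two terms are then at most $160L^2\log n+\frac32\sqrt{E\Lambda}$.

Otherwise, $\bar\eta/T\le\sqrt{\Lambda/E}<\bar\eta$, so some $r$ satisfies $\eta_r\le\sqrt{\Lambda/E}<2\eta_r$. For this $r$ we have $4^r\le4\bar\eta^2E/\Lambda\le E$, and hence $\log(n4^r)\le2\Lambda$. The first two terms are then at most $\frac{11}2\sqrt{E\Lambda}$.

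In both cases the claim follows from $321\le540\log n$. $\square$
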